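\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bo}{\mathbf{o}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\et}{\boldsymbol{\eta}}
\newcommand{\mA}{\mathcal{A}}
\newcommand{\mS}{\mathcal{S}}
\newcommand{\mD}{\mathcal{D}}
\newcommand{\mE}{\mathcal{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sph}{\mathrm{sph}}
\newcommand{\ex}{\mathrm{ex}}
\newcommand{\env}{\mathrm{env}}
\DeclareMathOperator{\Var}{Var}

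\title{The Tightest Polynomial-Time Sensitivity Bounds for\\
Incremental and Decremental Data Modification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
After instances are added to or removed from a training set, a sensitivity
test bounds a linear score of the updated L2-regularized classifier, using
only the old classifier and the modified instances. We determine how tight
such a test can be in polynomial time. Suppose that the best bound implied by
convexity is a fraction $\eps$ of the standard sphere bound. We show that a
convex program built from the modified instances attains the fraction
$(\eps+\sqrt{\eps})/2$ for the L2-SVM and $(\eps+\sqrt{4\eps-3\eps^2})/2$ for
logistic regression. For every $\eps\in(0,1)$, guaranteeing any smaller
fraction is NP-hard. Both formulas are cases of one curve, which is defined
for every differentiable, convex, nonincreasing classification loss. For none
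of these losses can the best bound be approximated within a constant factor
in polynomial time, unless $\mathrm P=\mathrm{NP}$.
\end{abstract}

\section{INTRODUCTION}

The training set of a large classifier often changes in a small fraction of
its instances. Incremental learning responds by recomputing the classifier,
through parametric programming \cite{cp} or a warm start \cite{tsai}. Both
approaches return to the retained data. Sensitivity analysis avoids this by
asking only for an interval that contains a linear score
$\et^\top\bw_1^\star$ of the updated classifier. A short interval can settle a
test label, or show that retraining is unnecessary.

Okumura et al.\ \cite{okumura} obtain such an interval from a sphere that
contains $\bw_1^\star$. Later work falls into two groups. The first uses
duality gaps. Hanada et al.\ \cite{hanada16,hanada23} derive balls in this
way, tighten them by optimizing the dual variables of the modified instances,
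and give further bounds that use stored statistics of the data. Tran et al.\
\cite{ryu} unify the related balls of safe screening. The second direction,
taken by Zhou et al.\ \cite{zhou}, keeps the input of the sphere test and
changes the shape of the region. Their segment test cuts the sphere by a half
space.

The work of Zhou et al.\ raises the question of how much can be cut from the
sphere on this input. To our knowledge, no earlier test comes with a guarantee
relative to the best possible cut, and no computational limit on such cuts is
known. We give a guarantee and a limit that coincide. As the benchmark we use
the \emph{exact region}, the smallest closed region that follows from
convexity of the retained loss. Our contributions are the following.

\begin{itemize}
\item First, we define a convex region test, the \emph{envelope test}, and a
curve $\Gamma_\ell$ that depends only on the loss $\ell$. If the exact bound is
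at most $\eps$ times the sphere bound, then the envelope bound is at most
$\Gamma_\ell(\eps)$ times the sphere bound (Theorem~\ref{thm:upper}).
\item Second, we compute the curve for the two losses of \cite{okumura,zhou},
and implement the test for them in polynomial time (Theorem~\ref{thm:curves}).
For small $\eps$, the guarantee is of the order of the geometric mean of the
exact bound and the sphere bound.
\item Third, we prove that beating the curve at any single point is NP-hard
(Theorem~\ref{thm:hard} and Corollary~\ref{cor:coef}). This is the main
result. It holds for one coefficient, for an arbitrarily small ratio of
modified data, and against tests that exploit the form of the loss and a bound
on the feature norms.
\end{itemize}

For example, suppose that the exact interval has $1\%$ of the length of the
sphere interval. The best length that can be guaranteed in polynomial time is
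then $5.5\%$ for the L2-SVM and about $10.46\%$ for logistic regression,
unless $\mathrm P=\mathrm{NP}$. We also show that the segment test can exclude
the updated classifier (Example~\ref{ex:segment}), so its reported tightness
does not conflict with our limits.

Several ingredients have precedents. The description of the exact region is an
elementary interpolation argument of the kind used in \cite{ks,zgh}. Convex
envelopes are a standard relaxation of separable problems \cite{ub}. For
logistic regression, our region comes from the same strong convexity
inequality as the duality-gap balls, but it is not enclosed in a ball. The
constant $1/4$ that we meet for the L2-SVM arises from the inequality used in
\cite{css} for selfish routing. Our reduction tests the labels of a Label Cover
instance with random linear forms, an idea from \cite{grsw,brs}. Hardness that
matches a relaxation for each separable cost is known for congestion games
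\cite{pg}.

Section 2 fixes the notation and the tasks. Section 3 develops the envelope
test. Section 4 proves the lower bound and applies both results to the tasks.
Section 5 concludes.

\section{NOTATION AND BACKGROUND}

\subsection{Problem Setup}

We identify an instance $(\bx_i,y_i)\in\R^d\times\{\pm1\}$ with
$\bz_i=y_i\bx_i$. The data set $\mD_1$ is obtained from $\mD_0$ by adding a set
$\mA$ and removing a set $\mS$. Their sizes are $n_1,n_0,n_\mA,n_\mS$, and
$P_{up}=(n_\mA+n_\mS)/n_0$. The original and updated classifiers are
\[
\bw_k^\star=\arg\min_{\bw}\ \frac C2\|\bw\|^2
+\frac1{n_k}\sum_{i\in\mD_k}\ell(\bz_i^\top\bw),\qquad k=0,1 .
\]
We write $\bu=\bw_1^\star-\bw_0^\star$ for the displacement,
$a_i=\bz_i^\top\bw_0^\star$ for the old margins, and $\lambda=Cn_1$.

Throughout, $\ell:\R\to[0,\infty)$ is convex, differentiable and
nonincreasing, with $\ell'(0)<0$. The L2-SVM has $\ell(s)=\max(1-s,0)^2$, and
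logistic regression has $\ell(s)=\log(1+e^{-s})$. The derivative $\ell'$ is
continuous. For $s>0$, convexity gives $s|\ell'(s)|\le\ell(0)-\ell(s)$ and
$\frac s2|\ell'(s)|\le\ell(s/2)-\ell(s)$. Hence
\begin{equation}\label{eq:tail}
|\ell'(s)|\le\ell(0)/s,\qquad \lim_{s\to\infty}s\,\ell'(s)=0 .
\end{equation}
We may therefore fix a rational $a_*>0$ such that
\[
g_1:=-\ell'(a_*)>0,\qquad g_2:=\ell'(a_*)-\ell'(0)>0 .
\]

The \emph{input} of a test is $(C,n_0,\bw_0^\star,\mA,\mS)$ together with a
vector $\et$. A \emph{completion} of the input is a list of $n_0-n_\mS$
retained instances for which $\bw_0^\star$ is the original classifier. A test
returns an interval $[L,U]$. It is \emph{valid} if
$L\le\et^\top\bw_1^\star\le U$ for every completion.

The sphere test uses only the convexity of the total retained loss
$H(\bw)=\sum_{i\in\mD_0\setminus\mS}\ell(\bz_i^\top\bw)$. Accordingly, a
\emph{convex completion} is any differentiable convex function $H$ that, in
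place of this sum, makes $\bw_0^\star$ optimal. Our test is correct for all
convex completions. Our lower bound applies to all valid tests, which form a
larger class.

\subsection{Sensitivity analysis tasks}

We consider the two tasks of \cite{zhou}. In the \emph{sensitivity of
coefficients} task, $\et$ is a coordinate vector, and the aim is a small
tightness $U-L$. In the \emph{sensitivity of test instance labels} task, $\et$
is a test instance $\bx$, and the aim is to certify the sign of
$\bx^\top\bw_1^\star$.

In statements about running time the input is rational. A test also receives
an accuracy parameter $k$ in unary, and may exceed its promised bound by
$2^{-k}$. It must still be valid.

\section{SENSITIVITY ANALYSIS VIA ENVELOPE TEST}

\subsection{Region Test}

\subsubsection{Sphere and exact region}

Put
\begin{equation}\label{eq:b}
\bb=-\frac{n_\mA-n_\mS}{n_1}\bw_0^\star
-\frac1\lambda\Big(\sum_{i\in\mA}\ell'(a_i)\bz_i
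-\sum_{i\in\mS}\ell'(a_i)\bz_i\Big).
\end{equation}
In terms of the displacement, the sphere of \cite{okumura} is
$\Omega_\sph=\{\bu:\|\bu\|^2\le\bb^\top\bu\}$. Define
\[
\psi_a(t)=t\,\big(\ell'(a+t)-\ell'(a)\big),\qquad
\Psi(\bu)=\frac1\lambda\sum_{i\in\mA}\psi_{a_i}(\bz_i^\top\bu),
\]
\[
\Omega_\ex=\{\bu:\ \|\bu\|^2+\Psi(\bu)\le\bb^\top\bu\}.
\]
Since $\ell'$ is nondecreasing, $0\le\psi_a(st)\le s\psi_a(t)$ for
$s\in[0,1]$. Thus $\Omega_\ex$ is a compact subset of $\Omega_\sph$ and is
star-shaped about $\mathbf 0$.

\begin{lemma}[Exact Region]\label{lem:exact}
$\Omega_\ex$ is the closure of the set of displacements of all convex
completions.
\end{lemma}

\begin{proof}
Multiply the two optimality conditions by $n_1$ and $n_0$ and subtract. This
shows that $\bu$ is the displacement of a convex completion $H$ if and only if
\begin{equation}\label{eq:identity}
\frac{\nabla H(\bw_0^\star+\bu)-\nabla H(\bw_0^\star)}{\lambda}
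=\bG(\bu):=\bb-\bu-\frac1\lambda\sum_{i\in\mA}
\big(\ell'(a_i+\bz_i^\top\bu)-\ell'(a_i)\big)\bz_i .
\end{equation}
We have $\bu^\top\bG(\bu)=\bb^\top\bu-\|\bu\|^2-\Psi(\bu)$. Monotonicity of
$\nabla H$ therefore puts every displacement in $\Omega_\ex$.

Conversely, suppose that $\bu^\top\bG(\bu)>0$. The quadratic $H$ with the
required gradient at $\bw_0^\star$ and Hessian
$\lambda\bG(\bu)\bG(\bu)^\top/(\bu^\top\bG(\bu))$ is a convex completion that
satisfies \eqref{eq:identity}. If $\mathbf 0\ne\bu\in\Omega_\ex$ and $0<s<1$,
then $(s\bu)^\top\bG(s\bu)\ge s(1-s)\|\bu\|^2>0$. So the displacements are
dense in $\Omega_\ex$, the case $\Omega_\ex=\{\mathbf 0\}$ being trivial.
\end{proof}

For each region $\Omega_\bullet$ we write
\[
h_\bullet(\et)=\max_{\bu\in\Omega_\bullet}\et^\top\bu,\qquad
T_\bullet(\et)=h_\bullet(\et)+h_\bullet(-\et).
\]
The corresponding test returns $L=\et^\top\bw_0^\star-h_\bullet(-\et)$ and
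$U=\et^\top\bw_0^\star+h_\bullet(\et)$, and has tightness $T_\bullet(\et)$. For
the sphere, $h_\sph(\et)=(\et^\top\bb+\|\et\|\|\bb\|)/2$.

\subsubsection{Segment}

If no instance is added, then $\Omega_\ex=\Omega_\sph$, and convexity alone
allows no cut. More generally, if $\ell'$ is $\Lambda$-Lipschitz, then
$\psi_a(t)\le\Lambda t^2$. Hence $\Omega_\ex$ contains a scaled copy of
$\Omega_\sph$, and
\[
T_\ex\ \ge\ \frac{T_\sph}{1+\Lambda\sum_{i\in\mA}\|\bx_i\|^2/\lambda}.
\]
A substantial gain thus requires added curvature at least of the order of
$Cn_1$. The half space of \cite[Theorem~2]{zhou} is not subject to this
restriction, but its derivation replaces gradients by approximations. In our
notation it reads
$\big(\sum_{i\in\mS}\ell'(a_i)\bz_i\big)^\top(\bu-\bb)\le0$.

\begin{example}[The segment test is not valid]\label{ex:segment}
Take the L2-SVM with $d=1$, $C=1$ and original instances $z=1$ and $z=-1$, so
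that $w_0^\star=0$. Remove $z=1$ and add $z=2$. Then $b=1$, the sphere is
$[0,1]$, and the half space is $u\ge1$. The segment region is the single point
$1$, whereas $w_1^\star=1/6$. The exact region is $[0,1/5]$.
\end{example}

\subsubsection{Envelope}

Let $\check\psi_a\ge0$ be the convex envelope of $\psi_a$, that is, its largest
convex minorant. For $\rho\ge1$ and $0<\eps<1$ define
\begin{align}
\mu_\ell(\rho)&=\inf\Big\{\frac{\check\psi_a(\rho\tau)}{\rho\,\psi_a(\tau)}:\
a,\tau\in\R,\ \psi_a(\tau)>0\Big\},\label{eq:mu}\\
\Gamma_\ell(\eps)&=\sup\big\{c\in[\eps,1]:\
(1-\eps)\,\mu_\ell(c/\eps)\le1-c\big\}.\label{eq:Gamma}
\end{align}
The function $\mu_\ell$ is nondecreasing, because $\check\psi_a$ is convex and
vanishes at $0$. The set in \eqref{eq:Gamma} contains $\eps$, because
$\mu_\ell(1)\le1$.

Call a family of convex functions $\chi_a\le\psi_a$ \emph{admissible} if
\begin{equation}\label{eq:adm}
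\chi_a(\rho\tau)\ge\rho\,\mu_\ell(\rho)\,\psi_a(\tau)
\qquad\text{for all } a,\tau\in\R,\ \rho\ge1 .
\end{equation}
The envelopes $\chi_a=\check\psi_a$ are always admissible. For an admissible
family, the \emph{envelope test} uses the convex region
\[
\Omega_\env=\Big\{\bu:\ \|\bu\|^2+\frac1\lambda\sum_{i\in\mA}
\chi_{a_i}(\bz_i^\top\bu)\le\bb^\top\bu\Big\}.
\]
Since $0\le\chi_a\le\psi_a$, we have
$\Omega_\ex\subseteq\Omega_\env\subseteq\Omega_\sph$, so the test is valid.

\begin{theorem}[Envelope Test]\label{thm:upper}
Let $0<\eps<1$. If $h_\ex(\et)\le\eps\,h_\sph(\et)$, then
$h_\env(\et)\le\Gamma_\ell(\eps)\,h_\sph(\et)$.
\end{theorem}

\begin{proof}
We may assume that $h_\sph(\et)>0$. Let $\bu\in\Omega_\env$ have
$\et^\top\bu=c\,h_\sph(\et)$ with $\eps<c\le1$, and put $\rho=c/\eps$. The
points $s\bu$ with $s>1/\rho$ lie outside $\Omega_\ex$. By continuity,
$\rho\Psi(\bu/\rho)\ge\bb^\top\bu-\|\bu\|^2/\rho$. With \eqref{eq:adm} this
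gives
\[
\bb^\top\bu-\|\bu\|^2\ \ge\ \rho\,\mu_\ell(\rho)\Psi(\bu/\rho)\ \ge\
\mu_\ell(\rho)\big(\bb^\top\bu-\|\bu\|^2/\rho\big).
\]
Let $x=\|\bu\|^2/\bb^\top\bu\in(0,1]$. The point $\bu/x$ belongs to
$\Omega_\sph$, so $x\ge c$. Therefore
\[
\mu_\ell(\rho)\le\frac{1-x}{1-x/\rho}\le\frac{1-c}{1-c/\rho}
=\frac{1-c}{1-\eps},
\]
and $c\le\Gamma_\ell(\eps)$.
\end{proof}

No single ball, chosen independently of $\et$, has a guarantee that tends to
zero with $\eps$. To see this, let $d=2$ and $\bw_0^\star=\mathbf 0$, and add
the instances $\be_1$, $Z\be_2$ and $-Z\be_2$. As $Z\to\infty$ we have
$T_\ex(\be_2)\to0$. However, $\bb$ and the nontrivial segment
$\Omega_\ex\cap\R\be_1$ do not change, so a ball containing $\Omega_\ex$ cannot
shrink.

\subsection{Tightness curves}

For $t\ge0$ we have $\check\psi_a(t)\le\psi_a(t)\le|\ell'(a)|t$. Hence every
slope of the convex function $\check\psi_a$ is at most $|\ell'(a)|$. For
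$t\ge t_0\ge0$ it follows that
\begin{equation}\label{eq:slope}
\check\psi_a(t)\le\psi_a(t_0)+|\ell'(a)|(t-t_0)
=|\ell'(a)|\,t-t_0|\ell'(a+t_0)| .
\end{equation}

\begin{proposition}[General Losses]\label{prop:general}
For every loss, $\Gamma_\ell(\eps)>\eps$ on $(0,1)$, and
$\Gamma_\ell(\eps)/\eps\to\infty$ as $\eps\to0$.
\end{proposition}

\begin{proof}
Fix $\rho\ge1$. For $\tau\ge a_*$, \eqref{eq:slope} gives
$\check\psi_0(\rho\tau)\le|\ell'(0)|\rho\tau-a_*g_1$. On the other hand,
$\rho\psi_0(\tau)=|\ell'(0)|\rho\tau-\rho\tau|\ell'(\tau)|$. Taking $\tau$
large and using \eqref{eq:tail}, we get $\mu_\ell(\rho)<1$. So the inequality
in \eqref{eq:Gamma} holds for $c=\rho\eps$ once $\eps$ is small. For fixed
$\eps$ it also holds for $c$ slightly above $\eps$, since then
$\mu_\ell(c/\eps)\le\mu_\ell(2)<1$.
\end{proof}

\begin{theorem}[L2-SVM and Logistic Regression]\label{thm:curves}
The curves of the two losses are
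\[
\Gamma_{\mathrm{SVM}}(\eps)=\frac{\eps+\sqrt\eps}{2},\qquad
\Gamma_{\mathrm{LR}}(\eps)=\frac{\eps+\sqrt{4\eps-3\eps^2}}{2}.
\]
Each loss has an admissible family for which the envelope test runs in time
polynomial in $k$ and the input length, with $n_0$ written in binary.
\end{theorem}

\begin{proof}
We show that $\mu_\ell(\rho)=1-\kappa/\rho$, with $\kappa=1/4$ for the L2-SVM
and $\kappa=1$ for logistic regression. The inequality in \eqref{eq:Gamma}
then becomes $c^2-c\eps\le\kappa\eps(1-\eps)$, which gives the two formulas.
In each case we exhibit convex functions $\chi_a\le\psi_a$ with
\begin{equation}\label{eq:kappa}
\chi_a(\rho\tau)\ge(\rho-\kappa)\psi_a(\tau).
\end{equation}
This proves $\mu_\ell(\rho)\ge1-\kappa/\rho$. We then prove the reverse
inequality, which also shows that the family is admissible.

(a) \emph{L2-SVM.} For $a\ge1$, the function $\psi_a(t)=-2t\max(1-a-t,0)$ is
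convex, and $\chi_a=\psi_a$ satisfies \eqref{eq:kappa}. For $a<1$ put
$\theta=1-a$. Then $\psi_a(t)=2t\min(t,\theta)$, and we take
\[
\chi_a(t)=\max_{s\le\theta}\Big(2st-\frac{s^2}2\Big)=
\begin{cases}2t^2,& t\le\theta/2,\\ 2\theta t-\theta^2/2,& t\ge\theta/2.
\end{cases}
\]
This is a convex minorant of $\psi_a$. The choice $s=\min(\tau,\theta)$
satisfies $s^2\le s\tau$, so
$\chi_a(\rho\tau)\ge2s\tau(\rho-1/4)$, which is \eqref{eq:kappa}. Conversely,
$\psi_0(1)=2$, and \eqref{eq:slope} with $t_0=1/2$ gives
$\check\psi_0(\rho)\le2(\rho-1/4)$.

(b) \emph{Logistic regression.} Take $\chi_a(t)=\ell(a+t)-\ell(a)-t\ell'(a)$.
It is convex, and $0\le\chi_a\le\psi_a$. Moreover,
\[
\chi_a(\rho\tau)\ge\chi_a(\tau)+(\rho-1)\tau\chi_a'(\tau)
\ge(\rho-1)\psi_a(\tau).
\]
Conversely, let $a=-m$, $t_0=m-\sqrt m$ and $\tau=m+\sqrt m$, with
$m\to\infty$. Then $\psi_a(\tau)/m\to1$, and \eqref{eq:slope} gives
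$\check\psi_a(\rho\tau)/m\le\rho-1+o(1)$.

(c) \emph{Running time.} Write $\Omega_\env=\{F\le0\}$, where
$F(\bu)=\|\bu\|^2-\bb^\top\bu+\lambda^{-1}\sum_{i\in\mA}
\chi_{a_i}(\bz_i^\top\bu)$. Values and subgradients of $F$ can be computed to
any accuracy in time polynomial in the number of digits. For $0<\iota<1$, the
convex set $\{F\le\iota\}$ lies between two balls about $\mathbf 0$ whose radii
have bit length polynomial in the input length and $\log(1/\iota)$.

Each point $\bu$ of this set is within $\sqrt\iota$ of $\Omega_\env$. This is
clear if $\|\bu\|\le\sqrt\iota$. Otherwise, take $s=1-\iota/\|\bu\|^2$ in the
inequality $F(s\bu)\le sF(\bu)-s(1-s)\|\bu\|^2$. The ellipsoid method
\cite{gls} therefore approximates $h_\env(\pm\et)$ to the required accuracy in
polynomial time. Enlarging the interval by the error bound keeps it valid.
\end{proof}

\section{OPTIMALITY OF THE ENVELOPE TEST}

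\subsection{Label Cover}

A Label Cover instance is a bipartite graph with edge set $\mE$, alphabets
$\Sigma$ and $\Sigma'$ for its left and right vertices, and a map
$\pi_e:\Sigma\to\Sigma'$ for each edge. A labeling satisfies $e=(v,v')$ if
$\pi_e$ sends the label of the left vertex $v$ to the label of $v'$. We use the
following consequence of the PCP theorem and parallel repetition.

\begin{lemma}[Label Cover \cite{almss,raz}]\label{lem:lc}
For every $\beta>0$ there are fixed alphabets and a polynomial-time map from
3-CNF formulas to Label Cover instances with the following properties. If the
formula is satisfiable, some labeling satisfies all edges. Otherwise, no
labeling satisfies more than a fraction $\beta$ of the edges.
\end{lemma}

\subsection{Hard modifications}

In this section, two coordinates of $\R^d$ are indexed by $0$ and $1$.

\begin{theorem}[Hard Modifications]\label{thm:hard}
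Fix a loss $\ell$, $\eps\in(0,1)$ and $c\in(\eps,\Gamma_\ell(\eps))$. For every
sufficiently small $\delta>0$ there is a polynomial-time map from 3-CNF
formulas to rational inputs with
\[
\mS=\emptyset,\qquad P_{up}\le\delta,\qquad
\bw_0^\star=B\be_0\ \text{ for some } B\ge2/\delta,\qquad
\|\bb-\be_1\|\le\delta,
\]
such that the following hold.
\begin{enumerate}
\item[(i)] Some completion has $|u_1|\le\delta$.
\item[(ii)] If the formula is satisfiable, some completion has
$u_1\ge c+4\delta$.
\item[(iii)] If the formula is unsatisfiable, then
$h_\ex(\be_1)\le\eps-4\delta$.
\end{enumerate}
The number $n_0$ and the norms of all instances, including those of the
completions in (i) and (ii), are bounded by a fixed polynomial in the size of
the formula.
\end{theorem}

The construction has a simple reading. A displacement with $u_1=t$ has a budget
of about $t(1-t)$ for $\Psi$. A satisfying labeling lets it spread the margin
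changes of the added instances, so that it pays only the convex envelope of
$\psi_a$. Without a good labeling, the margin changes must concentrate, and it
pays $\psi_a$ itself. Suitable retained instances then steer the updated
classifier along the cheap direction, if there is one.

\begin{proof}
\textbf{Step 1: a scalar gap.}
Since $c<\Gamma_\ell(\eps)$ and $\mu_\ell$ is nondecreasing,
$(1-\eps)\mu_\ell(c/\eps)<1-c$. By \eqref{eq:mu}, with $\tau=\sigma\eps$, there
are $a\in\R$, $\sigma\ne0$ and $\omega>0$ such that
\[
\frac{\check\psi_a(\sigma c)}{c(1-c)}<\frac1\omega<
\frac{\psi_a(\sigma\eps)}{\eps(1-\eps)} .
\]
Put $f(t)=\omega\psi_a(\sigma t)$. A convex envelope is an infimum over finite
convex combinations. So there is a finitely supported random variable $\xi$
with
\[
\E\xi=1,\qquad \E f(c\xi)<c(1-c),\qquad f(\eps)>\eps(1-\eps).
\]
By continuity we may take $a,\sigma,\omega$ and the values and probabilities of
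$\xi$ to be rational. Again by continuity, there is $\gamma\in(0,1)$ such that,
for every sufficiently small $\delta\le\gamma$, the numbers
$\bar\eps=\eps-4\delta$ and $\bar c=c+5\delta$ lie in $(0,1)$ and satisfy
\begin{equation}\label{eq:gap}
\E f(\bar c\xi)\le\bar c(1-\bar c)-7\gamma,\qquad
f(\bar\eps)\ge\bar\eps(1-\bar\eps)+4\gamma .
\end{equation}
Fix such a $\delta$. As $f$ is continuous and nonnegative, there is $D>0$ with
\begin{equation}\label{eq:parabola}
f(y)\ge f(\bar\eps)-\gamma-D(y-\bar\eps)^2\qquad(y\in\R).
\end{equation}
Fix $\beta>0$ with $D\beta\Var\xi<\gamma/2$, and the alphabets that
Lemma~\ref{lem:lc} provides for it. Fix also rationals $\omega'>1/g_2$ and
$\sigma'$ with $|g_1\sigma'-1|\le\delta/4$.

Below, $O(\cdot)$ hides only the quantities fixed so far. Three more constants
are chosen in the following order: a small rational $\nu>0$, a large integer
$N$, and a large integer $B_0$. None of them depends on the formula.

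\medskip\noindent\textbf{Step 2: the input.}
Apply Lemma~\ref{lem:lc} to the formula. The coordinates of $\R^d$ are $0$, $1$
and the pairs $(v,\alpha)$, where $v$ is a vertex and $\alpha$ is a label in
its alphabet. Let $M$ be an integer of polynomial size such that $\gamma M^2$
is at least the number of vertices. For $\bu\in\R^d$ write
$p_{v\alpha}=Mu_{(v,\alpha)}$. Consider the linear conditions
\begin{equation}\label{eq:cone}
p_{v\alpha}\ge0,\qquad \sum_\alpha p_{v\alpha}=u_1,\qquad
\sum_{\alpha:\,\pi_e(\alpha)=\alpha'}p_{v\alpha}=p_{v'\alpha'} .
\end{equation}
The first two are imposed at all vertices, and the third for all edges
$e=(v,v')$ and all $\alpha'\in\Sigma'$. Split each equation into two
inequalities, and list the conditions as $\varphi_j(\bu)\ge0$ for
$j=1,\dots,J$.

For a number $s$ and a linear form $\varphi$ that does not involve $u_0$, let
$[s;\varphi]$ be the instance $\bz$ with
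$\bz^\top\bu=su_0/B+\varphi(\bu)$. Its margin at $\bw_0^\star=B\be_0$ is $s$.
To add an instance with \emph{weight} $m$ means to add $\lambda m$ copies of
it. The set $\mA$ consists of four kinds of instances.
\begin{itemize}
\item \emph{Probes.} Let $(\xi_\alpha)_{\alpha\in\Sigma}$ be independent copies
of $\xi$, let $(v,v')$ be an independent uniform edge, and put
$Y=\sum_\alpha\xi_\alpha p_{v\alpha}$. For each outcome, add $[a;\sigma Y]$
with weight $\omega$ times the probability of that outcome.
\item \emph{Partners.} For each probe $[a;\sigma Y]$, add $[a;-\sigma Y/N]$
with $N$ times its weight.
\item \emph{Barriers.} For each $j$, add
$\bz^{(j)}=[\bar a;2\bar a\varphi_j/\nu]$ with weight $\omega'/\bar a$.
\item \emph{Driver.} Add $[a_*;\sigma'u_1/N]$ with weight $N$.
\end{itemize}
Here $\bar a\ge a_*$ is an integer such that, for every $B\ge1$,
\begin{equation}\label{eq:barrier}
\sum_{j=1}^J\frac{\omega'}{\bar a}\,|\ell'(\bar a)|\,\|\bz^{(j)}\|\le\delta/4 .
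\end{equation}
By \eqref{eq:tail}, the left side is $O(JM/(\nu\bar a))$, so a polynomially
bounded $\bar a$ suffices. Let the positive integer $\lambda=O(|\mE|\bar a)$ be
a common denominator of the weights. This determines $n_\mA$. Finally, choose
polynomially bounded integers
\begin{equation}\label{eq:sizes}
B\ge\max\Big\{B_0,\frac2\delta,\frac1\nu,2\sqrt{d\,a_*g_1}\Big\},\qquad
n_0\ge\max\Big\{\frac{4Bn_\mA}\delta,\frac{\lambda B^2}{a_*g_1},2d\Big\},
\end{equation}
and set $C=\lambda/n_1$. The input is rational, it is computable in polynomial
time, and $P_{up}\le\delta$.

We evaluate \eqref{eq:b}. A probe and its partner have the same margin, so
their contributions cancel outside coordinate $0$. The driver contributes
$g_1\sigma'\be_1$ outside coordinate $0$. These three kinds together contribute
$O(N/B)$ to coordinate $0$, which is at most $\delta/4$ in absolute value when
$B_0$ is large. The barriers contribute a vector of norm at most $\delta/4$ by
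\eqref{eq:barrier}. So does the first term of \eqref{eq:b}, by
\eqref{eq:sizes}. Hence $\|\bb-\be_1\|\le\delta$. In particular, every
$\bu\in\Omega_\sph$ satisfies
\begin{equation}\label{eq:apriori}
\|\bu\|\le2,\qquad \bb^\top\bu-\|\bu\|^2\le\|\bb\|^2/4\le1 .
\end{equation}

\medskip\noindent\textbf{Step 3: proof of (iii).}
Let the formula be unsatisfiable, and suppose that $h_\ex(\be_1)>\bar\eps$.
Since $\Omega_\ex$ is star-shaped, it contains a point $\bu$ with
$u_1=\bar\eps$. By \eqref{eq:apriori},
\begin{equation}\label{eq:budget}
\Psi(\bu)\le\bb^\top\bu-\|\bu\|^2\le
\min\{1,\ \bar\eps(1-\bar\eps)+2\delta\}.
\end{equation}
Monotonicity of $\ell'$ gives
\begin{equation}\label{eq:wall}
\psi_s(t)\ge g_2|t|\qquad\text{whenever } s\ge a_*\text{ and } t\le-s .
\end{equation}
If $\varphi_j(\bu)<-\nu$ for some $j$, then
$\bu^\top\bz^{(j)}\le2\bar a/B-2\bar a\le-\bar a$. That barrier alone would
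contribute at least $\omega'g_2>1$ to $\Psi(\bu)$, against \eqref{eq:budget}.
So every condition in \eqref{eq:cone} holds up to an error $\nu$.

Let $q_v$ be the probability vector proportional to the positive part of
$(p_{v\alpha})_\alpha$. It is well defined for $\nu\le\bar\eps/2$. The
approximate conditions give
\[
p_{v\alpha}=\bar\eps q_{v\alpha}+O(\nu),\qquad
q_{v'\pi_e(\alpha)}\ge q_{v\alpha}-O(\nu)\quad\text{for } e=(v,v').
\]
Label each vertex $v$ independently according to $q_v$. By Lemma~\ref{lem:lc},
the expected fraction of satisfied edges is at most $\beta$. Thus
\[
\beta\ \ge\ \E_e\sum_\alpha q_{v\alpha}\,q_{v'\pi_e(\alpha)}\ \ge\
\E_e\|q_v\|^2-O(\nu).
\]
Put $Y'=Y+au_0/(\sigma B)$, so that the probes contribute exactly $\E f(Y')$ to
$\Psi(\bu)$. Given the edge, $Y'$ has mean $\bar\eps+O(\nu)$ and variance
$\Var\xi\cdot\sum_\alpha p_{v\alpha}^2$. Hence
$\E(Y'-\bar\eps)^2\le\beta\Var\xi+O(\nu)$. We choose $\nu$ so small that this
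bound is less than $\gamma/D$. Then \eqref{eq:parabola} and \eqref{eq:gap}
yield
\[
\Psi(\bu)\ge\E f(Y')>f(\bar\eps)-2\gamma\ge\bar\eps(1-\bar\eps)+2\gamma .
\]
This contradicts \eqref{eq:budget}, because $\delta\le\gamma$.

\medskip\noindent\textbf{Step 4: completions, and proof of (i).}
Let $\bar\bu$ be any vector orthogonal to $\be_0$, possibly zero. We construct a
completion whose instances are all orthogonal to $\bar\bu$ and whose
displacement has the form
\begin{equation}\label{eq:steer}
\bu=s\bar\bu+u_0\be_0+\br,\qquad s\in\R,\quad \br\perp\be_0,\bar\bu,\quad
\|\br\|\le\frac1{BM}\le\delta .
\end{equation}
Let $\bo_1,\dots,\bo_m$ be an orthonormal basis of $\{\be_0,\bar\bu\}^\perp$,
and let $Q>0$. The retained instances are the $2m$ vectors
$a_*\be_0/B\pm Q\bo_j$, together with $n_0-2m$ copies of $a^\circ\be_0/B$. At
$B\be_0$, the $\bo_j$-components of their gradients cancel. So $B\be_0$ is the
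original classifier exactly when
\[
2m\,a_*g_1+(n_0-2m)\,a^\circ|\ell'(a^\circ)|=Cn_0B^2=\lambda B^2n_0/n_1 .
\]
By \eqref{eq:sizes}, the right side lies in
$[B^2/2,\lambda B^2]\subseteq[2d\,a_*g_1,\ n_0a_*g_1]$. The intermediate value
theorem gives a solution $a^\circ\in[0,a_*]$.

Let $\bu$ be the displacement of this completion. Take the inner product of
\eqref{eq:identity} with $\bu$ and use \eqref{eq:apriori}. This gives
$\sum_{i\in\mD_0}\psi_{a_i}(\bz_i^\top\bu)\le\lambda$. By \eqref{eq:wall}, each
of the first $2m$ instances therefore has
$\bz_i^\top\bu\ge-a_*-\lambda/g_2$. Using both signs and $|u_0|\le B$, we get
$Q|\bo_j^\top\bu|\le2a_*+\lambda/g_2$. The polynomially bounded choice
$Q=BM\sqrt d\,(2a_*+\lambda/g_2)$ gives \eqref{eq:steer}. With
$\bar\bu=\mathbf 0$, this proves (i).

\medskip\noindent\textbf{Step 5: proof of (ii).}
Take a labeling that satisfies every edge. Define $\bar\bu$ by $\bar u_0=0$ and
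$\bar u_1=\bar c$, with $p_{v\alpha}=\bar c$ if $\alpha$ is the label of $v$
and $p_{v\alpha}=0$ otherwise. Then $\bar\bu$ satisfies \eqref{eq:cone}, we
have $\|\bar\bu\|^2\le\bar c^2+\gamma\le2$, and the value of $Y$ at $\bar\bu$
is distributed as $\bar c\xi$.

Use the completion of Step 4 for this $\bar\bu$. Put
$\theta_i=\bz_i^\top\bar\bu$ and $\zeta_i=\bz_i^\top(u_0\be_0+\br)$. The
retained instances are orthogonal to $\bar\bu$, so the inner product of
\eqref{eq:identity} with $\bar\bu$ reads
\begin{equation}\label{eq:line}
\bb^\top\bar\bu-s\|\bar\bu\|^2=\frac1\lambda\sum_{i\in\mA}
\theta_i\big(\ell'(a_i+s\theta_i+\zeta_i)-\ell'(a_i)\big).
\end{equation}
Suppose that $s\le1$. The left side is then at least
$\bar c-2\delta-\bar c^2-\gamma\ge\bar c(1-\bar c)-3\gamma$. With the $\zeta_i$
held fixed, the right side is nondecreasing in $s$, so it is at most its value
at $s=1$. We bound that value kind by kind. Every added instance other than a
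barrier has norm $O(M)$ and zeroth coordinate $O(1/B)$. For these instances
$|\zeta_i|=O(1/B)$, by \eqref{eq:apriori} and \eqref{eq:steer}.
\begin{itemize}
\item For the probes, $\theta_i=O(1)$, and $\ell'$ is uniformly continuous on
bounded intervals. They contribute at most $\E f(\bar c\xi)+\gamma$ when $B_0$
is large.
\item For the partners and the driver, the sum of $|\theta_i|/\lambda$ is
$O(1)$, and $|\theta_i+\zeta_i|=O(1/N+1/B)$. By continuity of $\ell'$ at $a$
and $a_*$, they contribute at most $\gamma$ when $N$ and $B_0$ are large.
\item For the barriers, $\theta_i\ge0$. Since $\ell'\le0$, each summand is at
most $\theta_i|\ell'(\bar a)|$. By \eqref{eq:barrier}, they contribute at most
$\|\bar\bu\|\delta/4\le\gamma$.
\end{itemize}
By \eqref{eq:gap}, the right side of \eqref{eq:line} is thus at most
$\bar c(1-\bar c)-4\gamma$, a contradiction. Hence $s>1$, and
$u_1=s\bar c+r_1\ge\bar c-\delta=c+4\delta$.
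\end{proof}

\subsection{Sensitivity analysis tasks}

\subsubsection{Sensitivity of coefficients}

\begin{corollary}[Sensitivity of coefficients]\label{cor:coef}
\leavevmode
\begin{enumerate}
\item[(a)] On every input, the tests of Theorem~\ref{thm:curves} satisfy
\begin{align*}
T_\env&\le\tfrac12\Big(T_\ex+\sqrt{T_\ex T_\sph}\Big)
&&\text{for the L2-SVM},\\
T_\env&\le\tfrac12\Big(T_\ex+\sqrt{4T_\ex T_\sph-3T_\ex^2}\Big)
&&\text{for logistic regression}.
\end{align*}
In particular, $T_\ex\le\eps T_\sph$ implies
$T_\env\le\Gamma_\ell(\eps)T_\sph$.
\item[(b)] Let $\ell$ be any loss, $0<\eps<1$ and $c<\Gamma_\ell(\eps)$. Unless
$\mathrm P=\mathrm{NP}$, no valid polynomial-time test has either of the
guarantees
\begin{align*}
h_\ex(\et)\le\eps\,h_\sph(\et)\ &\Longrightarrow\
U-\et^\top\bw_0^\star\le c\,h_\sph(\et),\\
T_\ex(\et)\le\eps\,T_\sph(\et)\ &\Longrightarrow\ U-L\le c\,T_\sph(\et).
\end{align*}
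This remains true if $\et$ is a coordinate vector, $\mS=\emptyset$, $P_{up}$ is
below any fixed positive constant, and validity is required only for data sets
with all $\|\bx_i\|\le1$.
\item[(c)] For every loss, unless $\mathrm P=\mathrm{NP}$, no valid
polynomial-time test guarantees $U-L=O(T_\ex)$.
\end{enumerate}
\end{corollary}

\begin{proof}
(a) Both curves extend to continuous, concave, nondecreasing functions on
$[0,1]$. Apply Theorem~\ref{thm:upper} to $\et$ and to $-\et$. Jensen's
inequality with weights $h_\sph(\pm\et)/T_\sph$ then gives
$T_\env\le T_\sph\,\Gamma_\ell(T_\ex/T_\sph)$. The case $T_\sph=0$ is trivial.

(b) By Proposition~\ref{prop:general}, we may increase $c$ so that
$\eps<c<\Gamma_\ell(\eps)$. Run the test on the input of
Theorem~\ref{thm:hard}, with $\et=\be_1$ and $2^{-k}\le\delta$. Here
$\et^\top\bw_0^\star=0$, both $h_\sph(\be_1)$ and $T_\sph$ lie in
$[1-\delta,1+\delta]$, and $h_\sph(-\be_1)\le\delta$.

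If the formula is unsatisfiable, then
$h_\ex(\be_1)\le T_\ex\le\eps-3\delta$, so both premises hold. The guaranteed
quantity, $U$ or $U-L$, is then at most $c+2\delta$. If the formula is
satisfiable, validity forces $U\ge c+4\delta$ and $L\le\delta$. Both quantities
are then at least $c+3\delta$. So the test decides satisfiability.

For the norm condition, let $Z$ be a polynomially bounded integer that exceeds
all instance norms in Theorem~\ref{thm:hard}. Replace $\bz_i$, $\bw_0^\star$
and $C$ by $\bz_i/Z$, $Z\bw_0^\star$ and $C/Z^2$. This multiplies all
displacements and regions by $Z$, and the argument is unchanged.

(c) A guarantee $U-L\le K\,T_\ex$ implies the second guarantee of (b) with
$c=K\eps$. By Proposition~\ref{prop:general}, $K\eps<\Gamma_\ell(\eps)$ for
small $\eps$.
\end{proof}

\subsubsection{Sensitivity of test instance labels}

Suppose that $h_\ex(-\bx)\le\eps\,h_\sph(-\bx)$. By Theorem~\ref{thm:upper},
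the envelope test certifies a positive label for $\bx$ as soon as
$\bx^\top\bw_0^\star>\Gamma_\ell(\eps)\,h_\sph(-\bx)$, whereas the sphere test
needs $\bx^\top\bw_0^\star>h_\sph(-\bx)$. Nevertheless, some very stable labels
are hard to certify.

\begin{corollary}[Sensitivity of test instance labels]
Fix a loss and $\vartheta\in(0,1)$. Given an input and a test instance $\bx$
with $\bx^\top\bw_0^\star>0$, it is NP-hard to distinguish the following two
cases: some completion has $\bx^\top\bw_1^\star<0$; or every convex completion
has $\bx^\top\bw_1^\star\ge(1-\vartheta)\,\bx^\top\bw_0^\star$.
\end{corollary}

\begin{proof}
By Proposition~\ref{prop:general}, there are $\eps$ and a rational $c$ with
$\eps/\vartheta\le c<\Gamma_\ell(\eps)$. Use Theorem~\ref{thm:hard} with
$\bx=c\be_0/B-\be_1$. Then $\bx^\top\bw_0^\star=c$ and
$\bx^\top\bw_1^\star=c+cu_0/B-u_1$, where $|cu_0/B|\le\delta$. For the
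completion in (ii), this score is at most $-3\delta$. In case (iii), it is at
least $c-\eps\ge(1-\vartheta)c$ for every convex completion.
\end{proof}

\section{Conclusion}

For the L2-SVM and logistic regression, we have determined how far the sphere
test can be tightened in polynomial time from its own input, assuming
$\mathrm P\ne\mathrm{NP}$. The answer is the curve $\Gamma_\ell$, and the
envelope test attains it at every $\eps$ simultaneously. For other losses, the
guarantee and the lower bound still coincide, while the running time of the
test depends on the cost of evaluating an admissible family.

The guarantee is measured against the best bound implied by convexity of the
retained loss. The lower bound is a worst-case statement, and its instances
have growing dimension and small $C$. The thresholds for tests that also store
statistics of the retained data remain to be determined.

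\end{document}
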